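# The Largest Possible Gain of Kneser-Ney Backoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many bits per word Kneser-Ney backoff can save over standard backoff on any text, and answer up to an additive constant. Let $m$ be the maximal context length and $V$ the vocabulary size. Over absolute discounting, the largest gain is $\log m+O(1)$. Over the best interpolation of ordinary counts, it is $\log\min\{m,\log\log V\}+O(1)$. The Jelinek-Mercer model with all weights equal to one half never loses more than this, and on some texts every standard-backoff model loses this much, even if its weights are chosen after seeing the text. We also determine the Kneser-Ney codelength of every text to within a constant per word, uniformly in $m$ and $V$.

*Key words:* Language modeling, universal compression, Kneser-Ney smoothing, update exclusion

## 1 Introduction

A backoff language model combines the statistics of long contexts with those of shorter ones. Standard backoff records how often a word followed the shorter context. Kneser and Ney [2] proposed recording instead the number of distinct longer contexts in which it did so. In data compression the same device is called update exclusion [3].

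The experimental case for this change is strong. Chen and Goodman [4] found Kneser-Ney models to be the best of those they tested. Jevtić and Orlitsky [1] found that the change also improves their *interpolated additive* (IA) model, although its usual derivation does not apply there. They also proposed judging smoothing methods by their worst-case codelength, and carried this out for additive rules. Their comparison of the two kinds of backoff, however, is experimental.

In this paper we make that comparison in the worst case. We encode a text sequentially with both kinds of backoff, and find the largest possible per-word difference between the codelengths.

For absolute discounting and similar rules, switching to Kneser-Ney counts can save $\log m$ bits per word and no more, up to a constant. One might expect the reason to be that ordinary counts give the wrong backoff *distribution*. We show that for large orders the main reason is the backoff *weights*. With better weights, the loss from ordinary counts is at most $\log\log\log V+O(1)$ bits per word, for every order and every text. This triple logarithm is tight, and no choice of weights, context clusters, or bounded additive constants removes it.

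Earlier analyses address different questions. Goodman [5] justified Kneser-Ney backoff through its marginal constraints, and Teh [6] interpreted it as approximate inference in a hierarchical Pitman-Yor model. Falahatgar et al. [7] studied it through competitive distribution estimation. For individual sequences, Santhanam, Sarwate, and Woo [8] bounded the redundancy of single-context Pitman-Yor estimators, and Jordon and Moser [9] separated bounded-order from unbounded-order PPM on a particular sequence. We know of no earlier bounds on the worst-case difference between the two kinds of backoff.

Section 2 defines the models and states the results. Section 3 gives two counting tools. Section 4 evaluates the Kneser-Ney codelength, Section 5 compares it with absolute discounting, and Section 6 with arbitrary standard backoff. Section 7 discusses limitations and open problems.

## 2 Backoff Models

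### 2.1 Counts

Fix a vocabulary $\mathcal A$ of size $V\ge4$ and an *order* $m\ge1$, so that bigram models have $m=1$. A text is a string $w_1^n\in\mathcal A^n$, in which the end of a sentence is an ordinary word. For $i\le0$ let $w_i$ be a padding symbol outside $\mathcal A$. The contexts at time $t$ are $h_{t,j}=w_{t-j}^{t-1}$ for $0\le j\le m$. Logarithms are to the base 2, and $\log^+x=\max\{0,\log x\}$.

The *ordinary* and *Kneser-Ney counts* of a word $w$ in a context $u$ are

$$c_t(u,w)=|\{1\le i<t:\ h_{i,|u|}=u,\ w_i=w\}|,$$

$$a_t(u,w)=\begin{cases}|\{z:\ c_t(zu,w)>0\}|,&|u|<m,\\ c_t(u,w),&|u|=m,\end{cases}$$

where $z$ ranges over the words and the padding symbol. Let $c_t(u)$ and $a_t(u)$ be their sums over $w$, and let $K_t(u)$ be the number of words with $c_t(u,w)>0$. Then $K_t(u)\le a_t(u)\le c_t(u)$, and

$$a_t(u)=\sum_zK_t(zu)\le V(V+1)\qquad\text{for }|u|<m.\tag{1}$$

A context is *seen* at time $t$ if $c_t(u)>0$. Counts without a subscript are taken at time $n+1$.

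### 2.2 Standard and Kneser-Ney Backoff

An interpolated model has the form

$$p_t(w|h_{t,j})=f_t(w|h_{t,j})+\gamma_t(h_{t,j})\,p_t(w|h_{t,j-1}),\qquad 0\le j\le m,$$

where $f_t,\gamma_t\ge0$, $\sum_wf_t(w|u)=1-\gamma_t(u)$, and level $-1$ is the uniform distribution. Unseen contexts have $\gamma_t=1$. The probability assigned to $w_t$ is

$$p_t(w_t)=\frac{W_{t,-1}}V+\sum_{j=0}^mW_{t,j}f_t(w_t|h_{t,j}),\qquad W_{t,j}=\prod_{i=j+1}^m\gamma_t(h_{t,i}),\tag{2}$$

and the codelength is $L_p=-\sum_t\log p_t(w_t)$.

Fix $\epsilon\in(0,1/2]$. **All constants implied by $O(\cdot)$ depend on $\epsilon$ only.** Within the constraints below, the parameters of a model may depend arbitrarily on the time, the context, and even the whole text.

A model uses *standard backoff* if in all seen contexts

$$f_t(w|u)\le\frac{1-\gamma_t(u)}{\epsilon}\cdot\frac{c_t(u,w)}{c_t(u)}.$$

This covers Jelinek-Mercer smoothing [10] with any weights. It also covers the IA model [1], where $f_t(w|u)$ is proportional to $c_t(u,w)+\delta$ on the observed words. The weights and clusters are arbitrary, and the constants $\delta$ may vary with the count, within a fixed compact subset of $(-1,\infty)$. By (2), every standard-backoff model satisfies

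$$p_t(w_t)\le\frac{p_t^*}\epsilon,\qquad p_t^*\stackrel{\rm def}=\max\left\{\frac1V,\ \max_{j:\ h_{t,j}\text{ seen}}\frac{c_t(h_{t,j},w_t)}{c_t(h_{t,j})}\right\}.\tag{3}$$

Let $b$ stand for either $c$ or $a$. A model is *regular* with counts $b$ if in all seen contexts

$$\epsilon\frac{b_t(u,w)}{b_t(u)}\le f_t(w|u)\le\frac{b_t(u,w)}{\epsilon\, b_t(u)},\qquad \epsilon\frac{K_t(u)}{b_t(u)}\le\gamma_t(u)\le\min\left\{1-\epsilon,\frac{K_t(u)}{\epsilon\, b_t(u)}\right\}.\tag{4}$$

We call it a *regular standard model* if $b=c$, and a *Kneser-Ney model* if $b=a$.

The basic example has $f_t(w|u)=\max\{b_t(u,w)-D,0\}/b_t(u)$ and $\gamma_t(u)=DK_t(u)/b_t(u)$, with $0<D<1$. This is absolute discounting [11] when $b=c$, and interpolated Kneser-Ney smoothing when $b=a$. For suitable $\epsilon$, the rule of [4] with discounts $0<D_i<i$, $i=1,2,3$, is also regular. So is the IA model with either kind of counts, provided its weights obey the second part of (4). That condition ties the weight to the inverse of the average count, the statistic by which [1] clusters contexts.

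### 2.3 Redundancy

The worst-case per-word redundancy of a model $p$ relative to a model $q$ is

$$\hat R(p,q)\stackrel{\rm def}=\sup_n\ \max_{w_1^n}\ \frac{L_p-L_q}n.$$

Let

$$\Lambda\stackrel{\rm def}=\log\min\{m,\log\log V\}.$$

We will show that for every Kneser-Ney model $q$,

$$\hat R(p,q)=\log m+O(1)\qquad\text{for every regular standard model }p,\tag{5}$$

$$\inf_p\hat R(p,q)=\Lambda+O(1),\qquad\text{where }p\text{ ranges over all standard-backoff models.}\tag{6}$$

## 3 Matched Contexts

Let $d_t$ be the largest $j$ for which $h_{t,j}$ is seen, and $\ell_t\le d_t$ the largest $j$ with $c_t(h_{t,j},w_t)>0$. Either is $-1$ if there is no such $j$. Let $T=\{t:\ell_t\ge0\}$, so that $\nu=n-|T|$ is the number of distinct words in the text. For $t\in T$, the *matched context* is $u_t=h_{t,\ell_t}$. For $t\ge2$, the longest seen context is $v_t=h_{t,d_t}$.

Time $t$ *visits* the contexts $h_{t,j}$ with $\max\{0,\ell_t\}\le j\le d_t$. A visit with $j>\ell_t$ is an *escape*. The first lemma is the amortization familiar from on-line suffix-tree construction [12].

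**Lemma 1** We have $d_{t+1}=\min\{m,\ell_t+1\}$. There are at most $n$ escapes and $2n$ visits. At the successive visits to a context $x$, the count $a_t(x)$ takes the values $1,\dots,a(x)-1$. Furthermore,

$$\sum_{x\text{ visited}}a(x)\le4n,\qquad\sum_xc(x)=(m+1)n.$$

**Proof:** For $|u|<m$ and $w\in\mathcal A$, the definitions give

$$c_{t+1}(uw)=c_t(u,w).\tag{7}$$

This yields the formula for $d_{t+1}$. Since $d_1=-1\le\ell_n$, the number of escapes is $\sum_t(d_t-\ell_t)\le n$. Each time adds at most one other visit.

The count $a_t(h_{t,j},w_t)$ increases at time $t$ exactly when $j=m$ or $c_t(h_{t,j+1},w_t)=0$, that is, when $j\ge\ell_t$. Hence $a_t(x)$ increases by one when $x$ first appears, and afterwards exactly at the visits to $x$. The first sum follows from $a(x)\le2(a(x)-1)$ for visited $x$. The second holds since each time has $m+1$ contexts. $\square$

**Lemma 2** Let $(x_i,r_i)$ be at most $n$ distinct pairs, where the $r_i$ are positive integers. If the values of $\Psi\ge0$ on the distinct $x_i$ sum to at most $Cn$, where $C\ge1$, then

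$$\sum_i\log^+\frac{\Psi(x_i)}{r_i}\le n\log(eC).$$

In particular, if $Y_1,\dots,Y_n\ge0$ and $\sum Y_t=O(n)$, then $\sum\log^+Y_t=O(n)$.

**Proof:** For each $x$, at most $\Psi(x)/y$ pairs have ratio at least $y$. The sum is therefore at most $\log e\int_1^\infty\min\{n,Cn/y\}\,dy/y=n\log(eC)$. For the last statement use the pairs $(t,1)$. $\square$

By Lemma 1, the pairs $(x,a_t(x))$ belonging to distinct visits are distinct. Most of our applications of Lemma 2 use these pairs.

## 4 The Kneser-Ney Model

We show that the Kneser-Ney codelength is essentially the cost of spelling out each new word, plus the empirical entropy of the other words given their matched contexts. Define

$$E\stackrel{\rm def}=\nu\log V+\min_Q\sum_{t\in T}\log\frac1{Q_{u_t}(w_t)},$$

where $Q$ assigns to each context $u$ a distribution $Q_u$ over $\mathcal A$. For $b\in\{a,c\}$, let

$$S_b=\sum_{t\in T}\log\frac{b_t(u_t)}{b_t(u_t,w_t)},\qquad X_b=\sum_{\text{escapes }(t,x)}\log\frac{b_t(x)}{K_t(x)}.$$

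**Lemma 3** A regular model $p$ with counts $b$ has $L_p\le\nu\log V+S_b+X_b+O(n)$. Also, $X_a=O(n)$ and $\nu\log V+S_a\le E+2n$.

**Proof:** For the first bound, keep only the term of level $\ell_t$ in (2) and apply (4). Each visit loses at most a factor of $\epsilon$.

Every escape from $x$ increases $K_t(x)$, so the corresponding pairs $(x,K_t(x))$ are distinct. Lemma 2 with $\Psi=a$ gives $X_a=O(n)$.

Finally, fix a matched context $u$. Let $N_w$ be the number of $t\in T$ with $(u_t,w_t)=(u,w)$, and let $N=\sum_wN_w$. At these $N_w$ times the values $a_t(u,w)$ are distinct positive integers. At all $N$ times the values $a_t(u)$ are distinct and at most $a(u)-1$. Hence for every $Q_u$,

$$\prod_{t:\,u_t=u}\frac{a_t(u)}{a_t(u,w_t)}\le\binom{a(u)-1}N\frac{N!}{\prod_wN_w!}\le2^{a(u)-1}\prod_wQ_u(w)^{-N_w}.$$

Take logarithms and sum over $u$. The terms $a(u)-1$ add up to at most $2n$. $\square$

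A lower bound must also account for the levels below $\ell_t$. Their distributions change with time, and could beat any fixed $Q$. We replace them by snapshots, one for each doubling of the count. For $t\in T$ and $0\le j\le\ell_t$, let

$$\rho_{t,j}=\left\lfloor\log\frac{b(h_{t,j})}{b_t(h_{t,j})}\right\rfloor,\qquad\text{and let }\rho_{t,-1}=0.$$

**Lemma 4** For a regular model $p$ with counts $b$, and any positive distribution $\pi$ over $\{0,1,\dots\}$,

$$L_p\ge E-\sum_{t\in T}\log\max_{-1\le j\le\ell_t}\frac{\sqrt{W_{t,j}}}{\pi(\rho_{t,j})}-O(n).$$

**Proof:** Let $\phi_{x,\rho}(w)=b_\tau(x,w)/b_\tau(x)$, where $\tau\le n+1$ is the last time with $b_\tau(x)\le2^{-\rho}b(x)$. If the denominator vanishes, let $\phi_{x,\rho}$ be uniform. When $x=h_{t,j}$ and $\rho=\rho_{t,j}$, we have $\tau\ge t$ and $b_\tau(x)\le2b_t(x)$. Therefore $f_t(w|x)\le(2/\epsilon)\phi_{x,\rho}(w)$.

Let $\alpha(k)=1/((k+1)(k+2))$, let $u^{(k)}$ be $u$ without its first $k$ words, and define the distribution

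$$Q_u=\sum_{k,\rho\ge0}\alpha(k)\pi(\rho)\,\phi_{u^{(k)},\rho},$$

where $\phi$ is uniform for $k>|u|$. The levels above $\ell_t$ contribute nothing to (2). Comparing level $j$ with the term $(k,\rho)=(\ell_t-j,\rho_{t,j})$, we obtain for $t\in T$

$$p_t(w_t)\le\frac2\epsilon\,Q_{u_t}(w_t)\max_j\frac{W_{t,j}}{\alpha(\ell_t-j)\,\pi(\rho_{t,j})}.$$

Since $W_{t,j}\le(1-\epsilon)^{\ell_t-j}$, the ratio $\sqrt{W_{t,j}}/\alpha(\ell_t-j)$ is $O(1)$. For $t\notin T$ we have $p_t(w_t)\le1/V$, and the lemma follows. $\square$

The next lemma is specific to Kneser-Ney counts. It says that a context cannot receive much weight while its count is small. Write $W_t(x)=W_{t,j}$ when $x=h_{t,j}$ and $0\le j\le d_t$. Sums involving $W_t(x)$ run over these times only.

**Lemma 5** There is an $s\ge2$, depending only on $\epsilon$, such that for every Kneser-Ney model, every context $x$, and every nonincreasing $g\ge0$,

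$$\sum_tW_t(x)^s\,g(a_t(x))\le4\sum_{i\ge1}g(i).$$

**Proof:** Choose $s\ge2$ so that $4s(1-\epsilon)^{s-1}\le\epsilon(s-1)$. We show by downward induction on $|x|$ that for all $\tau\le n$,

$$\sum_{t\le\tau}W_t(x)^s\le2a_{\tau+1}(x).\tag{8}$$

Inequality (8) implies the lemma for $x$. Indeed, it shows that the times with $a_t(x)\le i$ have total weight $\sum W_t(x)^s\le2(i+1)\le4i$, and we can sum by parts.

For $|x|=m$, the sum in (8) has at most $c_{\tau+1}(x)=a_{\tau+1}(x)$ terms, each equal to 1. For $|x|<m$, group the times by the longer context $y=h_{t,|x|+1}$. Fix a nonempty group, and let $K=K_{\tau+1}(y)\ge1$. At most one of its times has $y$ unseen, and that time contributes $1\le K$. At the others,

$$W_t(x)^s=W_t(y)^s\gamma_t(y)^s\le W_t(y)^sg(a_t(y)),\qquad g(i)=\min\left\{1-\epsilon,\frac K{\epsilon i}\right\}^s.$$

By the lemma for $y$, their total contribution is at most

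$$4\int_0^\infty g=\frac{4s(1-\epsilon)^{s-1}}{\epsilon(s-1)}K\le K.$$

Summing over $y$ and using (1) gives (8). $\square$

**Theorem 1** For every Kneser-Ney model $q$ and every text, $|L_q-E|=O(n)$.

**Proof:** The upper bound is Lemma 3. For the lower bound, apply Lemma 4 with $\pi=\alpha$. Since $1/\alpha(\rho)\le6\max\{1,\rho^2\}$,

$$\log\max_j\frac{\sqrt{W_{t,j}}}{\alpha(\rho_{t,j})}\le\log6+\frac{\log^+Y_t}{2s},\qquad Y_t=\sum_{j=0}^{\ell_t}W_{t,j}^s\,\rho_{t,j}^{4s}.$$

By Lemma 5,

$$\sum_{t\in T}Y_t\le4\sum_x\sum_{i=1}^{a(x)}\left(\log\frac{a(x)}i\right)^{4s}.$$

The inner sum is $O(a(x))$, and vanishes if $x$ is never visited. Hence $\sum Y_t=O(n)$ by Lemma 1, and $\sum\log^+Y_t=O(n)$ by Lemma 2. $\square$

In particular, choosing too large an order costs only a constant per word.

**Corollary 1** Let $P$ be a Markov source of order $k\le m$, and let $\nu_k$ be the number of distinct pairs $(h_{t,k},w_t)$ in the text. Every Kneser-Ney model $q$ satisfies

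$$L_q\le\sum_t\log\frac1{P(w_t|h_{t,k})}+\nu_k\log V+O(n).$$

**Proof:** Let $Q_u$ be the prediction of $P$ when $|u|\ge k$, and uniform otherwise. Exactly $\nu_k$ times have $\ell_t<k$. $\square$

This is a coarse worst-case counterpart of Goodman's observation [5] that Kneser-Ney smoothing essentially does not deteriorate even at 20-grams.

## 5 The Absolute Discounting Model

For a seen context $x$, let $R_t(x)=c_t(x)/a_t(x)\ge1$. The difference between the two kinds of counts partly telescopes, because the string matched at one time is the longest seen context at the next.

**Lemma 6** For every text,

$$S_c-S_a\le\sum_{t\in T}\log R_t(u_t)-\sum_{t=2}^n\log R_t(v_t)+O(n).$$

**Proof:** By definition,

$$S_c-S_a=\sum_{t\in T}\log R_t(u_t)-\sum_{t\in T}\log\frac{c_t(u_t,w_t)}{a_t(u_t,w_t)}.$$

The last sum has nonnegative terms. We show that it is at least $\sum_t\log R_t(v_t)-O(n)$.

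If $d_t=m$, then $R_t(v_t)=1$. The times with $d_t=0$ visit the empty context, whose ordinary count is at most $n$, so by Lemma 2 they contribute $O(n)$.

If $0<d_t<m$, then $t-1\in T$ and $v_t=uw$, where $u=u_{t-1}$ and $w=w_{t-1}$. By (7), $c_t(v_t)=c_{t-1}(u,w)$. By (1) and (7),

$$a_t(v_t)=\sum_zK_t(zuw)\ge|\{z:c_{t-1}(zu,w)>0\}|=a_{t-1}(u,w).$$

Thus $\log R_t(v_t)$ is at most the term of index $t-1$ in the last sum. $\square$

**Theorem 2** Let $p$ be a regular standard model and $q$ a Kneser-Ney model. For every text,

$$-\log\log(m+1)-O(1)\le\frac{L_p-L_q}n\le\log m+O(1),$$

and some texts have $(L_p-L_q)/n\ge\log m-O(1)$. In particular, (5) holds.

**Proof:** By Theorem 1 we may replace $L_q$ by $E$.

The difference $X_c-X_a$ is the sum of $\log R_t(x)$ over the escapes. Lemmas 3 and 6 therefore give

$$L_p\le E+\sum_{\text{visits }(t,x),\ x\ne v_t}\log R_t(x)+O(n).$$

The sum has at most $\sum_t(d_t-\ell_t)\le n$ terms. Lemma 2 with $\Psi=c$ bounds it by $n\log(e(m+1))$, proving the right inequality.

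For the left inequality, let $\lambda=\log(m+1)$, and use Lemma 4 with $\pi(\rho)=(1-2^{-1/\lambda})2^{-\rho/\lambda}$. Then $\log(1/\pi(\rho))\le\log(2\lambda)+\rho/\lambda$. For each $t\in T$ choose a context $x=h_{t,j}$ maximizing $\rho_{t,j}$. The pairs $(x,c_t(x))$ are distinct, so Lemma 2 gives $\sum_t\max_j\rho_{t,j}\le n\log(e(m+1))=O(n\lambda)$. Hence $L_p\ge E-n\log\lambda-O(n)$.

For the last claim, number the words from 0, take any $1\le r<V$, and consider the text

$$0^m\,1\ \ 0^m\,2\ \cdots\ 0^m\,r$$

of length $n=r(m+1)$. Only the word 0 repeats, so $E=\nu\log V$. When the word $i\ge1$ appears, each context $0^j$ with $0\le j<m$ has $K_t\le i$ and $c_t\ge i(m-j)$. By (4), this word receives probability at most $1/(\epsilon^m\,m!\,V)$. The first 0 receives $1/V$. Therefore $L_p-E\ge r\log(\epsilon^mm!)\ge n\log m-O(n)$. $\square$

## 6 The Jelinek-Mercer and Interpolated Additive Models

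The last example exploits small backoff weights, and larger weights would repair it. We now find the loss that no weights can repair.

### 6.1 Constant Weights

Let $p_{1/2}$ be the Jelinek-Mercer model with $\gamma_t(u)=1/2$ and $f_t(w|u)=c_t(u,w)/(2c_t(u))$ in all seen contexts. Keeping the term of level $\ell_t$ in (2) costs one bit per visit, so $L_{p_{1/2}}\le\nu\log V+S_c+2n$. In Lemma 6 the times with $u_t=v_t$ cancel, and those with $u_t$ empty contribute $O(n)$ by Lemma 2. Together with Lemma 3, this gives

$$L_{p_{1/2}}\le E+\sum_{t\in B}\log R_t(u_t)+O(n),\qquad B=\{t:0<\ell_t<d_t\}.\tag{9}$$

We will show that, roughly speaking, a typical context $u_t$ with $t\in B$ becomes polynomially more frequent when a few words are removed from one of its ends. Along a chain of nested contexts with counts at most polynomial in $V$, this can happen only $O(\log\log V)$ times.

Let $F(u)$ be the number of occurrences of a nonempty substring $u$ of the text. Fix $k\ge1$ and a side, left or right. For $|u|>k$, let $u^\circ$ be $u$ with $k$ words removed from that side, let $r(u)=F(u^\circ)/F(u)$, and define

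$$\chi(u)=\min\{F(u),F(u^\circ)-F(u)\},\qquad\psi(u)=\begin{cases}\min\{F(u),r(u)^2,V^5\},&r(u)\ge2,\\0,&r(u)<2.\end{cases}$$

For $|u|\le k$, let $\chi(u)=\psi(u)=F(u)$. The next lemma is in the spirit of the smaller-subtree counting used for suffix trees, e.g., in [13].

**Lemma 7** Summing over the distinct nonempty substrings of the text,

$$\sum_u\chi(u)^{3/4}=O(kn),\qquad\sum_u\psi(u)=O(kn\log\log V).$$

**Proof:** We treat each of the $k$ residues of $|u|$ modulo $k$ separately. The strings with a given residue form a forest in which the parent of $u$ is $u^\circ$. The values of $F$ at the roots sum to at most $n$, and those at the children of a node $x$ sum to at most $F(x)$.

Fix $C\ge1$ and mark the nodes with $\chi\ge C$. We claim that a node $x$ with $F(x)\ge C$ has at most $2F(x)/C-2$ marked proper descendants. We use induction from the leaves, and need only consider the children $y$ with $F(y)\ge C$. If there are none, the claim is clear. If there are two or more, their subtrees contain at most $\sum_y(2F(y)/C-1)\le2F(x)/C-2$ marked nodes. If there is exactly one, it is either unmarked or has $F(y)\le F(x)-C$, and the claim follows in both cases. The forest thus has at most $2n/C$ marked nodes. Summing over $C=1,2,4,\dots$ gives $\sum\chi^{3/4}=O(n)$.

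For the second bound, associate with each text position the strings of the forest that end there, or that begin there if words are removed from the right. These strings form a path from a root, and $u$ lies on exactly $F(u)$ such paths. It therefore suffices to show that $\sum\psi(u)/F(u)=O(\log\log V)$ along any path.

The root contributes 1. Every other contributing node has $r(u)\ge2$, so $F$ at least doubles from each such node to the next one toward the root. The nodes with $r(u)^2\le F(u)^{1/2}$ therefore contribute at most $\sum F(u)^{-1/2}=O(1)$. Those with $F(u)>V^5$ contribute at most $\sum V^5/F(u)\le2$. Each remaining node has $F(u)\le V^5$ and $F(u^\circ)\ge\max\{2F(u),F(u)^{5/4}\}$. There are $O(\log\log V)$ of these, and each contributes at most 1. $\square$

**Lemma 8** For every text,

$$\sum_{t\in B}\log R_t(u_t)\le n\log\log\log V+O(n).$$

**Proof:** Let $\Psi_1(u)$ be the sum of $k^{-3}\chi(u)^{3/4}$ over all $k\ge1$ and both sides, and let $\Psi_2(u)$ be the corresponding sum of $k^{-3}\psi(u)$. By Lemma 7,

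$$\sum_u\Psi_1(u)=O(n),\qquad\sum_u\Psi_2(u)=O(n\log\log V).\tag{10}$$

*First occurrences.* Let $\sigma_t=t-\ell_t$, so that $u_t=w_{\sigma_t}^{t-1}$. By Lemma 1, $\sigma_t$ is nondecreasing, and $\sigma_t>\sigma_{t-1}$ for $t\in B$. For $t\in B$ we also have $\ell_t<m$, so the maximality of $\ell_t$ shows that $w_{\sigma_t-1}^t$ has no earlier occurrence.

Split $B$ into two sets by assigning its elements alternately, in increasing order. If $t_1<t_2$ lie in the same set, some $i\in B$ lies strictly between them. The interval $[\sigma_{t_1},t_2-1]$ then contains $[\sigma_i-1,i]$. Hence

$$w_{\sigma_{t_1}}^{t_2-1}\text{ has no earlier occurrence.}\tag{11}$$

*Partners.* Define the distance between $t,t'\in B$ as

$$|t-t'|+|\sigma_t-\sigma_{t'}|=|(t+\sigma_t)-(t'+\sigma_{t'})|.$$

Give each $t\in B$ a score, to be specified below. The *partner* $t'$ of $t$ is a nearest other element of the same set whose score is at least that of $t$. Let $k_t$ be its distance from $t$, with $k_t=2n$ if there is no partner.

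Two elements of one set that both have $k_t>k$ must be more than $k$ apart. Since $t+\sigma_t\le2n$ and $k_t\le2n$, there are $O(n/k)$ such elements. Summing over $k=1,2,4,\dots$ gives, for any scores,

$$\sum_{t\in B}\log k_t=O(n).\tag{12}$$

Call $t$ *long* if $\ell_t>k_t$. A long $t$ has a partner, and the occurrences of $u_t$ and $u_{t'}$ ending at $t-1$ and $t'-1$ overlap. Write the earlier one as $zx$ and the later one as $xy$, where the overlap $x$ is nonempty and $|z|+|y|=k_t$. By (11), their union is the first occurrence of $zxy$.

We evaluate $\chi(u_t)$, $\psi(u_t)$, and $r(u_t)$ with $k=k_t$, removing words from the left if $t<t'$ and from the right otherwise. For long $t$, the string $u_t^\circ$ is then a substring of $x$, so $F(u_t^\circ)\ge F(x)$. For other $t$, we have $\chi(u_t)=\psi(u_t)=F(u_t)$ on either side.

Abbreviate $c_t=c_t(u_t)$ and $a_t=a_t(u_t)$, and note that $c_t\le F(u_t)$. We split the required sum in two. For each part we choose scores, and hence partners, on all of $B$.

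*Times with $a_t^2\le c_t$.* Use the scores $c_t$. Let $t$ be long. The occurrences of $u_{t'}$ counted by $c_{t'}$ end before position $t'-1$. None of them extends to an occurrence of $zxy$, since that occurrence would precede the first one. They therefore supply $c_{t'}\ge c_t$ occurrences of $x$ that do not extend to $u_t$. Thus $F(x)-F(u_t)\ge c_t$, and $\chi(u_t)\ge c_t$. The last inequality also holds when $t$ is not long. Consequently,

$$R_t(u_t)^{1/4}\le c_t^{1/4}\le\frac{c_t^{3/4}}{a_t}\le k_t^3\,\frac{\Psi_1(u_t)}{a_t}.$$

By (10), (12), and Lemma 2, these times contribute $O(n)$.

*Times with $c_t<a_t^2$.* Use the scores $a_t$. Let $Z_t=a_t/r(u_t)$ for long $t$, and $Z_t=1$ otherwise. For long $t$,

$$Z_t\le a(u_{t'})\frac{F(u_t)}{F(x)}.$$

Group the long times by the string $u_{t'}$, the lengths $|z|$ and $|y|$, and whether $t<t'$. Within a group, $x$ is fixed. Moreover, $u_t$ determines $zxy$, whose first occurrence determines $t$. The strings $u_t$ in a group are thus distinct extensions of $x$, of equal length and on the same side. Their values of $F$ sum to at most $F(x)$, so the group has $\sum Z_t\le a(u_{t'})$.

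For each value $k$ of $k_t$ there are fewer than $2k$ choices of the lengths and the side. Since $u_{t'}$ is a visited context, Lemma 1 gives

$$\sum_{t\text{ long}}\frac{Z_t}{k_t^3}\le\sum_{k\ge1}\frac{2k\cdot4n}{k^3}=O(n).$$

By Lemma 2 and (12), $\sum_t\log^+Z_t=O(n)$.

If $t$ is long and $r(u_t)<2$, then $R_t(u_t)<a_t<2Z_t$, and these times contribute $O(n)$. If $t$ is long and $r(u_t)\ge2$, then $c_t<a_t^2=Z_t^2r(u_t)^2$, and $a_t^2\le V^5$ by (1). Hence $c_t\le\max\{1,Z_t^2\}\psi(u_t)$, which also holds when $t$ is not long. In both of these cases,

$$R_t(u_t)\le\max\{1,Z_t^2\}\,k_t^3\,\frac{\Psi_2(u_t)}{a_t}.$$

By (10), (12), and Lemma 2, these times contribute at most $n\log\log\log V+O(n)$. $\square$

**Theorem 3** For every Kneser-Ney model $q$ and every text,

$$L_{p_{1/2}}\le L_q+n\Lambda+O(n).$$

**Proof:** Lemma 2 with $\Psi=c$ bounds the sum in (9) by $n\log m+O(n)$, and Lemma 8 bounds it by $n\log\log\log V+O(n)$. Take the smaller bound and apply Theorem 1. $\square$

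### 6.2 Arbitrary Weights

To match Theorem 3 we construct a text with $M$ parts, in which the matched contexts have lengths $M,M-1,\dots,1$. The matched contexts of each part are also common in all earlier parts, where they are followed by other words. The earlier parts thus dilute the ordinary counts.

**Theorem 4** For every $m$ and $V$ there is a text on which every standard-backoff model $p$ and every Kneser-Ney model $q$ satisfy

$$L_p\ge L_q+n\Lambda-O(n).$$

**Proof:** Let $L^*=-\sum_t\log p_t^*$. By (3) and Theorem 1, it suffices to find a text with $L^*\ge E+n\Lambda-O(n)$.

Let $M=\min\{m,\lfloor\log_5\log V\rfloor\}$. If $M$ is below an absolute constant, then $\Lambda=O(1)$ and a one-word text suffices. We may therefore assume that $M$ is large, and then $\log M=\Lambda+O(1)$.

*The text.* Let

$$H_i=2\cdot3^{i-1}5^{M-i}\quad(1\le i\le M),\qquad H_{M+1}=0,\qquad N=2^{5^M},\qquad J=6^M.$$

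A word is a vector with $M$ components, where component $i$ is an integer modulo $2^{H_i-H_{i+1}}$. Together with an end-of-sentence symbol, this uses $2^{H_1}+1\le V$ words.

A random *sentence of type* $\ell$ has $J$ words followed by the end-of-sentence symbol. Its $M$ component sequences are independent and are generated as follows.

- For $i<\ell$, component $i$ starts with $i$ independent uniform values and repeats them periodically.
- Component $\ell$ starts with $\ell$ independent uniform values. Each later value is the value $\ell$ places earlier plus an independent uniform element of $\{1,\dots,2^{H_\ell-H_{\ell+1}-M}\}$.
- For $i>\ell$, component $i$ is i.i.d. uniform.

The text consists of $N$ independent sentences of each type, in the order $M,M-1,\dots,1$. Its length is $n=MN(J+1)$.

For $0\le j\le M$, let $G_j$ be the set of strings of $j$ vectors in which each component $i<j$ has period $i$. Then

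$$|G_j|=2^{H_1+\dots+H_j},\qquad\text{and}\qquad\frac N{|G_\ell|}=2^{3H_\ell/2}\quad\text{for }1\le\ell\le M.\tag{13}$$

Let $\theta_\ell=2^{M-H_\ell}$. The $J$ words of a sentence of type $\ell$ have three properties.

1. Every window of $j\le\ell$ words is uniform over $G_j$.
2. Given the past, each word after the first $\ell$ is uniform over a set of $1/\theta_\ell$ words. This set is determined by the preceding $\ell$ words.
3. No window of $\ell+1$ words can occur in a sentence of higher type, since there component $\ell$ has period $\ell$.

*Typical counts.* Consider a time $t$ in a sentence of type $\ell$ that is preceded by $i\ge N/J$ sentences of that type. Assume that $w_t$ is neither among the first $M+1$ words of its sentence nor its end symbol. These conditions exclude an $O(M/J)$ fraction of all times. Let $P=(M-\ell)N+i$ be the number of complete sentences before $t$.

Condition on the current sentence. For $1\le j\le\ell$, the strings $h_{t,j}$ and $h_{t,j-1}w_t$ each have expected count $\mu_j$ in the $P$ complete sentences, and the string $h_{t,\ell}w_t$ has expected count $\mu$, where

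$$\mu_j=\frac{P(J-j+1)}{|G_j|},\qquad\mu=\frac{i(J-\ell)\theta_\ell}{|G_\ell|}.$$

By (13), $\mu_j\ge\mu\ge2^{H_\ell/2}\ge2J$. Each count is a sum of independent variables in $[0,J]$, so its variance is at most $J$ times its mean. By Chebyshev's inequality, it deviates from its mean by more than half the mean with probability at most $4J2^{-H_\ell/2}$. The current sentence adds at most $J$ to any count, and the empty context has count at least $\mu_0=P(J+1)$. Hence, except with probability $O(MJ2^{-H_\ell/2})$,

$$\begin{aligned}c_t(h_{t,j})&\ge\mu_j/2&&(0\le j\le\ell),\\ c_t(h_{t,j},w_t)&\le2\mu_{j+1}&&(0\le j<\ell),\\ 0<c_t(h_{t,\ell},w_t)&\le2\mu.\end{aligned}\tag{14}$$

Now remove the conditioning, and consider the window of $\ell+2$ words ending at $t$. It cannot occur in a sentence of higher type. It occurs in an earlier sentence of type $\ell$ with probability at most $NJ\theta_\ell^2/|G_\ell|=J4^M2^{-H_\ell/2}$. It occurs earlier in the current sentence with probability at most $J\theta_\ell$, since $w_t$ would have to repeat a word of that sentence.

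Call $t$ *good* if it was not excluded, (14) holds, and this window has no earlier occurrence. Since $H_\ell\ge2\cdot3^{M-1}$, the expected fraction of times that are not good is $O(M6^{-M})=O(5^{-M})$. Fix a text in which the fraction is at most its expectation.

*The codelengths.* At a good time of type $\ell$ we have $\ell_t=\ell$, so the relative frequency of $w_t$ is zero at all levels above $\ell$. By (13) and (14), at a level $j<\ell$ it is at most

$$\frac{4\mu_{j+1}}{\mu_j}\le4\cdot2^{-H_{j+1}}\le4\cdot2^{-M}\theta_\ell,$$

and at level $\ell$ it is at most

$$\frac{4\mu}{\mu_\ell}\le4\theta_\ell\frac iP\le\frac{4\theta_\ell}{M-\ell+1}.$$

Also $1/V\le2^{-M}\theta_\ell$. Therefore $p_t^*\le4\theta_\ell/(M-\ell+1)$. The $\nu$ times at which new words appear are not good and have $p_t^*=1/V$. It follows that

$$L^*\ge\nu\log V+\sum_{t\text{ good}}\log\frac{M-\ell_t+1}{4\theta_{\ell_t}}.$$

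To bound $E$, let $U$ be uniform over the $2^{H_1}+1$ words used in the construction. For $u\in G_\ell$ with $1\le\ell\le M$, let $Q_u$ be the average of $U$ and the distribution in property 2. For all other $u$, let $Q_u=U$. A time in $T$ that is not good costs at most $H_1+2=O(5^M)$ bits, and all such times together cost $O(n)$. Hence

$$E\le\nu\log V+\sum_{t\text{ good}}\log\frac2{\theta_{\ell_t}}+O(n).$$

Each type occupies $n/M$ times, and all but $O(5^{-M}n)$ times are good. Subtracting, we obtain

$$L^*-E\ge\frac nM\log M!-O(n)\ge n\log M-O(n).\qquad\square$$

Theorems 3 and 4 together prove (6).

The result can also be read in terms of the text length. Lemma 8 uses $V$ only as an upper bound on the number of distinct words, so for $n\ge4$ Theorem 3 holds with $\log\log\log n$ in place of $\Lambda$. The texts just constructed have $\log\log\log n=\log M+O(1)$, so this form is also tight.

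## 7 Discussion

We determined the largest gain of Kneser-Ney backoff up to a constant per word. Against absolute discounting the gain can be $\log m$, because ordinary counts can make the backoff weights too small at many levels at once. Against the best weighting of ordinary counts it is $\log\min\{m,\log\log V\}$. Kneser-Ney counts therefore have an advantage that no interpolation of ordinary counts can reproduce, but that advantage grows extremely slowly. The proofs do not use the marginal constraints of [2]. They apply equally to modified Kneser-Ney smoothing and to IA models satisfying (4).

The additive constants were not optimized, and they exceed the differences measured on natural text. The results thus describe how the gain can grow, and do not rank the methods on a given corpus. In particular, they do not recommend $p_{1/2}$ as a practical model. They also concern sequential coding with interpolated models, rather than strict backoff or a separate test set.

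Several questions remain open. Theorem 2 shows that switching a regular model to Kneser-Ney counts loses at most $\log\log(m+1)+O(1)$ bits per word, and we have not shown that this bound is tight. It would also be interesting to find the exact constant in Corollary 1 as a function of the discount, and the largest gain of Kneser-Ney counts when their weights are not restricted by (4).
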